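\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amssymb,amsmath}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\trace}{\mathop{\rm Tr}\nolimits}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Mph}{\cM_{CR,phys}}
\newcommand{\Mun}{\cM_{CR,unphys}}
\newcommand{\qed}{\hfill$\square$\par\vskip8pt}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Tomographic Error Bars under Physical Constraints:\\ the Optimal Confidence Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a Gaussian posterior is restricted to the set of physical states, its confidence ellipsoid may have to be enlarged. Audenaert and Scheel showed that it suffices to add to the radius the Mahalanobis distance $m$ of the maximum likelihood solution. We determine the smallest radius that always suffices, for every $m$, every confidence level and every dimension. The solution covers quantum states, POVMs, and channels whose output dimension is at least their input dimension.

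For states and channels the answer lies below what convexity or log-concavity alone can give. In particular, for $n$-dimensional states the squared radius exceeds $m^2$ by at most a chi-squared quantile with $2n(n-1)$ degrees of freedom, and this number cannot be reduced. We also show that the factor 2 in the simplified rule of Audenaert and Scheel can be replaced by the golden ratio, and by nothing smaller, and we give a refinement that uses the rank of the reconstructed state.
\end{abstract}

\maketitle

\section{Introduction}

Many reconstruction methods in quantum tomography summarise the data by a mean and a covariance matrix. The Kalman filter method of Audenaert and Scheel \cite{AS} is a prominent example. The Gaussian obtained in this way knows nothing about positivity, and its mean is often unphysical. To arrive at error bars one has to restrict it to the physical set and renormalise. The smallest region of given posterior probability is then the intersection of the physical set with an ellipsoid, and the only remaining question is how large that ellipsoid should be.

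Computing this radius exactly is NP-hard, as shown by Suess \textit{et al.} \cite{suess}. One therefore looks for bounds in terms of quantities that are available anyway. The main such quantity is the Mahalanobis distance $\cM_{ML}$ from the mean to the maximum likelihood (MaxLik) solution. Appendix A of Ref.~\cite{AS} proves that the radii after and before the restriction obey
\be
\Mph\le\Mun+\cM_{ML}. \label{eq:AS}
\ee
In particular, $\Mph\le2\Mun$ whenever the MaxLik solution lies in the unrestricted region.

Other bounds follow from the theory of log-concave distributions \cite{LV,BM,pereyra,FMW}. Suppose there are $\nu$ free parameters. Corollary 4.7 of Fradelizi, Madiman and Wang \cite{FMW} implies that the squared Mahalanobis distance $\cM^2$ satisfies
\be
\Pr(\cM^2-\cM_{ML}^2\ge2\nu t)\le(te^{1-t})^\nu,\quad t>1, \label{eq:FMW}
\ee
under the restricted posterior. This is the Chernoff bound for a chi-squared variable with $2\nu$ degrees of freedom (DoF). No argument based on log-concavity alone can go below that distribution, because it occurs for exponential densities on cones (\cite{FMW}, Remark 2.5).

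All these bounds treat the physical set as just another convex set. One may doubt that more can be done. The covariance matrix is arbitrary, so that in standardised coordinates state space can be any affine image of itself, and its boundary has corners as soon as the dimension exceeds two.

The purpose of this paper is to show that positivity does give more, and to find out exactly how much. We obtain the worst-case distribution of $\cM$ for each value of $\cM_{ML}$. For states of dimension $n$, it behaves like an unrestricted Gaussian in $2(n-1)$ directions, and like a thin cone pointing away from the mean in the other $(n-1)^2$. The resulting radius improves on both (\ref{eq:AS}) and (\ref{eq:FMW}), and no bound that depends only on $\cM_{ML}$, $n$ and the confidence level can improve on it.

Two restrictions apply throughout. As in Ref.~\cite{AS}, ``confidence'' means posterior probability, so that our regions are credible regions. Furthermore, we take the Gaussian posterior as given and do not study how well it approximates the exact one.

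Section \ref{sec:back} contains notations and background. The results are stated in Sec.~\ref{sec:main}, illustrated in Secs.~\ref{sec:app1} and \ref{sec:app2}, and compared to earlier work in Sec.~\ref{sec:disc}. The proofs are in the appendices.

\section{Theoretical Background}\label{sec:back}

\subsection{Notations}

The exact linear constraints of the problem define a real affine space $\cL$ of dimension $\nu\ge1$. Its space of difference vectors is $\cL_0$. A \textit{physical set} is a closed convex set $\cP\subset\cL$ with non-empty interior. An asterisk denotes the Hermitian conjugate.

We call $\cP$ a \textit{quantum set of order $n$} if $\cL$ consists of Hermitian $n\times n$ matrices of trace 1, contains a positive definite matrix $\rho_0$, and
$$\cP=\{\rho\in\cL:\rho\ge0\}.$$
State space is a quantum set, with $\nu=n^2-1$. So is the set of normalised Choi matrices of channels from dimension $d_1$ to dimension $d_2\ge2$, with $n=d_1d_2$ and $\nu=n^2-d_1^2$.

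The reconstruction provides a mean $\mu\in\cL$ and a covariance matrix $\Sigma$, positive definite on $\cL_0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm on $\cL_0$ defined by $\Sigma^{-1}$, and orthogonality in $\cL_0$ always refers to these. The Mahalanobis distance is $\cM=\|\rho-\mu\|$. The \textit{physical posterior} has a probability density function (PDF) proportional to $e^{-\cM^2/2}$ on $\cP$, and zero elsewhere.

The MaxLik solution $\hat\rho$ is the point of $\cP$ nearest to $\mu$, and we abbreviate
$$m:=\cM_{ML}=\|\hat\rho-\mu\|.$$
For a confidence level $1-\alpha\in(0,1)$, the radius $\Mph$ is the $(1-\alpha)$-quantile of $\cM$ under the physical posterior. The corresponding quantile of the $\chi^2_k$ distribution is denoted by $\gamma_k$. Thus $\Mun^2=\gamma_\nu$.

The \textit{tangent cone} $\cT$ of $\cP$ at a point $\hat\rho$ is the closure of $\bigcup_{t>0}t(\cP-\hat\rho)$. The largest subspace it contains is its \textit{lineality space}.

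\subsection{The Reference Distribution}

Let $a\ge1$ be real, $b\ge0$ an integer, and $m\ge0$. Let $T$ be a positive random variable with PDF proportional to $y^{a-1}e^{-(m+y)^2/2}$, and define
\be
Z:=(m+T)^2+\chi^2_b, \label{eq:Z}
\ee
where the two terms are independent and $\chi^2_0=0$. We denote the tail of $\sqrt Z$ by $S_{a,b}(m,R):=\Pr(Z>R^2)$ and its $(1-\alpha)$-quantile by $R_{a,b}(m)$. Explicitly, $S_{a,b}(m,R)$ equals
\be
\frac{\int_0^\infty \md y\,y^{a-1}e^{-(m+y)^2/2}\Pr[\chi^2_b>R^2-(m+y)^2]}{\int_0^\infty \md y\,y^{a-1}e^{-(m+y)^2/2}}. \label{eq:S}
\ee
For $m=0$ and integer $a$, $Z$ is just $\chi^2_{a+b}$.

\subsection{Two Standard Facts}

The first is the \textit{likelihood ratio ordering}. If $f_1$ and $f_2$ are positive PDFs on an interval and $f_2/f_1$ is non-decreasing, then every quantile of $f_2$ is at least the corresponding quantile of $f_1$.

The second is \textit{Anderson's theorem} \cite{anderson}. Let $f$ and $g$ be bounded, non-negative, even functions on $\R^b$ with convex superlevel sets, one of them of compact support. Then for every $c\in\R^b$ the integral $\int \md\xi\,f(\xi)g(\xi+tc)$ is non-increasing in $t\ge0$.

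\section{The Radius of the Physical Confidence Region}\label{sec:main}

\subsection{Overview}

Readers who only wish to use the result can proceed as follows.
\begin{enumerate}
\item Calculate the MaxLik solution and its distance $m$.
\item For a quantum set take $a=\min\{\nu,(n-1)^2\}$. Otherwise take $a=\nu$. Put $b=\nu-a$.
\item Solve $S_{a,b}(m,R)=\alpha$ for $R$, or use the slightly larger value $R=(m^2+\gamma_{\nu+a})^{1/2}$.
\end{enumerate}
The physical states with $\cM\le R$ then carry posterior probability at least $1-\alpha$.

The proof is a volume comparison. Dilating $\cP$ about $\hat\rho$, which is also the idea behind (\ref{eq:AS}), bounds the rate at which the volume of $\{\rho\in\cP:\cM\le R\}$ grows with $R$. This bound has some slack, coming from the parts of the boundary that do not lie on cones with apex $\hat\rho$.

The new ingredient is a second estimate. Varying only the off-diagonal entries of one row and column of $\rho$ cuts $\cP$ in an ellipsoid, to which Anderson's theorem applies. This estimate has a boundary term of its own. When we average it over the eigenvectors of $\hat\rho$, with the eigenvalues as weights, that term is covered by the slack in the first estimate. No assumption on the rank of $\hat\rho$ is needed.

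\subsection{The Optimal Bound}

\begin{theorem}\label{th:main}
Let $\cP$ be a quantum set of order $n$, and put $a=\min\{\nu,(n-1)^2\}$ and $b=\nu-a$. For all $\mu$, $\Sigma$ and $R>m$, the physical posterior satisfies
\be
\Pr(\cM>R)\le S_{a,b}(m,R). \label{eq:main}
\ee
Consequently, at every confidence level,
\be
\Mph\le R_{a,b}(m). \label{eq:radius}
\ee
For an arbitrary physical set the same holds with $a=\nu$ and $b=0$.
\end{theorem}

The proof is given in Appendix \ref{app:main}. The next theorem, proved in Appendix \ref{app:sharp}, shows that nothing is lost.

\begin{theorem}\label{th:sharp}
For every $m\ge0$ and every confidence level,
$$\sup_{\mu,\Sigma\,:\,\cM_{ML}=m}\Mph=R_{a,\nu-a}(m)$$
in each of the following cases:
\begin{enumerate}
\item states of dimension $n\ge2$, with $a=(n-1)^2$;
\item channels with $d_2\ge d_1$, with $a=(d_1d_2-1)^2$;
\item POVMs with a given number (at least two) of elements, either general or diagonal, with $a=\nu$.
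\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} The proof also covers a prior proportional to $(\det\rho)^k$, $k>0$, on a quantum set. For $m>0$, the bound (\ref{eq:main}) then holds with $a$ replaced by $a+k(n-1)$ and $b$ unchanged.

\subsection{Bounds in Closed Form}

The radius $R_{a,b}(m)$ never exceeds the right-hand side of (\ref{eq:AS}). To see this, note that the PDF of $T$ is that of a $\chi_a$ variable multiplied by a constant times $e^{-my}$. By the likelihood ratio ordering we can couple the two such that $T\le\chi_a$, and the triangle inequality then gives $\sqrt Z\le m+\chi_{a+b}$.

The following two corollaries, proved in Appendix \ref{app:cor}, need nothing more than a chi-squared table.

\begin{corollary}\label{co:chi}
With $a$ as in Theorem \ref{th:main},
\be
\Mph^2\le\cM_{ML}^2+\gamma_{\nu+a}. \label{eq:chi}
\ee
For states, $\nu+a=2n(n-1)$. In each case of Theorem \ref{th:sharp}, $\gamma_{\nu+a}$ cannot be replaced by a smaller constant.
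\end{corollary}

\begin{corollary}\label{co:gold}
Let $\cP$ be any physical set, and let the confidence level be high enough that $\gamma_\nu\ge\nu+1$. Then
\be
\Mph\le\frac{\cM_{ML}+\sqrt{\cM_{ML}^2+4\Mun^2}}{2}. \label{eq:quad}
\ee
In particular, if $\cM_{ML}\le\Mun$, then
\be
\Mph\le\frac{1+\sqrt5}{2}\,\Mun. \label{eq:gold}
\ee
At any fixed confidence level, no smaller factor in (\ref{eq:gold}) is valid for states of all dimensions.
\end{corollary}

\subsection{Using the Rank of the MaxLik Solution}

The worst case in Theorem \ref{th:sharp} is approached at pure states. One can do better when the non-zero eigenvalues of $\hat\rho$ are well resolved by the data.

Let $\cP$ be state space and $m>0$, so that $\hat\rho$ has some rank $r<n$. Splitting the Hilbert space into the support and the kernel of $\hat\rho$, we write, for $\Delta\in\cL_0$,
\be
\hat\rho=\begin{pmatrix}\hat P&0\\0&0\end{pmatrix},\qquad
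\Delta=\begin{pmatrix}P(\Delta)&X(\Delta)^*\\X(\Delta)&Y(\Delta)\end{pmatrix}. \label{eq:blocks}
\ee
The relative uncertainty on the support is measured by
$$\sigma:=\max_{\|\Delta\|\le1}\big\|\hat P^{-1/2}P(\Delta)\hat P^{-1/2}\big\|_{HS},$$
where $HS$ stands for the Hilbert--Schmidt norm.

\begin{theorem}\label{th:rank}
Put $a_r=(n-r)^2$ and $b_r=\nu-a_r$. If $m<R<R_1$ and $\epsilon:=\sigma(R_1^2-m^2)^{1/2}<1$, then
\begin{align}
\Pr(\cM>R)\le{}&\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{\nu}S_{a_r,b_r}(m,R)\nonumber\\
&+S_{a_1,b_1}(m,R_1). \label{eq:rank}
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:rank}. If $\sigma\to0$ at fixed $m$, we can let $R_1\to\infty$ so slowly that $\epsilon\to0$. The bound then tends to $S_{a_r,b_r}(m,R)$. This limit is attained by the construction in Appendix \ref{app:sharp}, applied at a state of rank $r$.

\section{Application 1: States and Channels}\label{sec:app1}

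For a qubit we have $a=1$ and $b=2$, and (\ref{eq:S}) becomes
\be
S_{1,2}(m,R)=\frac{(R-m)\phi(R)+\bar\Phi(R)}{\bar\Phi(m)}, \label{eq:qubit}
\ee
where $\phi$ and $\bar\Phi$ are the PDF and the tail of the standard normal distribution. For $m=2$ and 95\% confidence this gives the optimal radius $3.60$, where (\ref{eq:AS}) gives $4.80$.

Table \ref{tab} compares the closed-form bound (\ref{eq:chi}) with (\ref{eq:AS}), and with the value $(m^2+\gamma_{2\nu})^{1/2}$ that marks the limit of methods based on log-concavity. The values of $m$ are illustrative.

\begin{table}[h]
\begin{tabular}{l|ccc|ccc}
 & $\nu$ & $\nu+a$ & $m$ & (\ref{eq:AS}) & log-concave & (\ref{eq:chi})\\ \hline
one qubit & 3 & 4 & 2 & 4.80 & 4.07 & 3.67\\
qubit channel & 12 & 21 & 4 & 8.59 & 7.24 & 6.98\\
two qubits & 15 & 24 & 5 & 10.00 & 8.29 & 7.84
\end{tabular}
\caption{Upper bounds on $\Mph$ at 95\% confidence.\label{tab}}
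\end{table}

\section{Application 2: POVMs}\label{sec:app2}

For POVMs, Theorem \ref{th:sharp} says that positivity gives nothing beyond convexity in the worst case. The gain over (\ref{eq:AS}) is nevertheless substantial. The optical POVM reconstructed in Ref.~\cite{AS} has $\nu=800$ free components, for which $\Mun\approx29.4$ at 95\% confidence. If one only knows that the MaxLik solution lies in the unrestricted region, (\ref{eq:AS}) asks for a radius of $58.9$, whereas (\ref{eq:gold}) shows that $47.7$ is enough.

\section{Discussion}\label{sec:disc}

\subsection{Comparison to Earlier Work}

The closest earlier results are (\ref{eq:AS}) and the log-concave bounds. Pereyra \cite{pereyra} used the concentration inequality of Bobkov and Madiman \cite{BM} to construct credible regions from the posterior mode alone. In our notation his Theorem 3.1 reads
$$\Mph^2\le m^2+2\nu+8\sqrt{\nu\log(3/\alpha)}$$
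for $\alpha>4e^{-\nu/3}$, and (\ref{eq:FMW}) is a sharper bound of the same type.

The case $b=0$ of Theorem \ref{th:main} is an elementary sharpening of the dilation argument of Ref.~\cite{AS}, an argument that is also familiar for log-concave functions \cite{LV}. What dilation alone cannot give is the case $b>0$. For states it lowers the number of DoF in (\ref{eq:chi}) from $2(n^2-1)$ to $2n(n-1)$. This last gain is most noticeable in low dimensions, and by Theorem \ref{th:sharp} there is no further gain to be had without using more information about $\mu$ and $\Sigma$.

Teo, Oh and Jeong \cite{teo} approximate the boundary of state space by a hyperplane, for large samples; see also \cite{oh}. In the Gaussian model with $m>0$, this amounts to taking $a=1$. Theorem \ref{th:main} shows that for a qubit the radius obtained in this way is a rigorous upper bound, for every covariance matrix. For $n\ge3$ it can be too small, by Corollary \ref{co:chi}. Mixed Gaussian and gamma limits of posteriors at a boundary are known from the work of Bochkina and Green \cite{BG}. Our bounds involve no limit.

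Frequentist regions, such as those of Refs.~\cite{CR,BK,WSR}, offer a different kind of guarantee and are not comparable to the ones considered here.

\subsection{Computational Resources}

The only expensive step is finding the MaxLik solution, a semi-definite program that is also needed for (\ref{eq:AS}). After that, (\ref{eq:radius}) requires one-dimensional integration and root finding. The number $\sigma$ in Theorem \ref{th:rank} is the largest singular value of an explicit linear map. There is no conflict with the hardness result of Ref.~\cite{suess}, since we compute the largest radius compatible with $m$, and not the radius of a given instance.

\section{Conclusion}

We have replaced the bound (\ref{eq:AS}) by the best possible bound in terms of the same data, for states, for POVMs and for channels with $d_2\ge d_1$. For channels with $d_2<d_1$ our bound is valid, but we have not shown it to be optimal. It also remains open to find the optimal threshold when the Gaussian is replaced by the exact multinomial likelihood.

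\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:main}

For $m>0$, let $e=(\hat\rho-\mu)/m$ and introduce coordinates
$$\rho=\hat\rho+ye+u,\qquad u\perp e.$$
Then $\cM^2=(m+y)^2+\|u\|^2$. Because $\hat\rho$ is the nearest point of a convex set, $y\ge0$ on $\cP$.

Given a bounded weight $w(y,u)\ge0$ on the half-space $y\ge0$, not almost everywhere zero, define for $y,s>0$
$$F(y,s):=\int_{\|u\|^2\le s}\md u\,w(y,u).$$
(For $\nu=1$ this is to be read as $w(y,0)$.) We say that $w$ is \textit{of type $(a,b)$} if
\be
F(\lambda y,\lambda^\theta s)\le\lambda^{a-1+\theta b/2}F(y,s) \label{eq:type}
\ee
for all $y,s>0$, $\lambda\ge1$ and $1\le\theta\le2$.

We first show that this property implies the tail bound, and then that quantum sets have it.

\subsection{A Comparison Lemma}

\begin{lemma}\label{le:comp}
Let $m>0$, and let $w$ be of type $(a,b)$ with $a\ge1$. Under the PDF proportional to $we^{-\cM^2/2}$, we have $\Pr(\cM>R)\le S_{a,b}(m,R)$ for all $R>m$.
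\end{lemma}

\noindent\textit{Proof.}
Put $s_R(y)=R^2-(m+y)^2$ and
\begin{align*}
v(R)&=\int_0^{R-m}\md y\,F(y,s_R(y)),\\
v_0(R)&=\int_0^{R-m}\md y\,y^{a-1}s_R(y)^{b/2}.
\end{align*}
Thus $v(R)$ is the $w$-volume of $\{\cM\le R\}$. We claim that $v/v_0$ is non-increasing.

Let $h(y,s)=F(y,s)/(y^{a-1}s^{b/2})$. Then $v(R)/v_0(R)$ is the average of $h(y,s_R(y))$ under the PDF $f_R(y)\propto y^{a-1}s_R(y)^{b/2}$ on $(0,R-m)$. Take $R'>R$, let $y$ and $y'$ be quantiles of the same order of $f_R$ and $f_{R'}$, and put $s=s_R(y)$ and $s'=s_{R'}(y')$. We will show that
\be
1<y'/y\le s'/s\le(y'/y)^2. \label{eq:coupling}
\ee
By (\ref{eq:type}) this gives $h(y',s')\le h(y,s)$, and the claim follows by averaging over the order of the quantile.

For the outer inequalities, put $L=R-m$ and $x=y/L$. We have
\be
\frac{s}{y^2}=\frac{(1-x)(1+x+2m/L)}{x^2}, \label{eq:sy}
\ee
and the PDF of $x$ on $(0,1)$ is proportional to
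$$x^{a-1}(1-x)^{b/2}(1+x+2m/L)^{b/2}.$$
The ratio of this PDF for $L'>L$ to the one for $L$ is non-decreasing in $x$. Hence $x'\ge x$, and so $y'>y$. As (\ref{eq:sy}) decreases in both $x$ and $L$, we get $s'/y'^2\le s/y^2$.

For the middle inequality, put $q=y(2m+y)$, $Q=R^2-m^2$ and $z=q/Q$, so that $s=Q-q$. The PDF of $z$ on $(0,1)$ is proportional to $g(Qz)(1-z)^{b/2}$, where $g(q)=y^{a-1}/(m+y)$. In terms of $t=y/(m+y)\in(0,1)$,
$$\frac{\md\log g}{\md\log q}=(1-t/2)(a-1-t).$$
The derivative of the right-hand side with respect to $t$ is $t-(a+1)/2<0$. Therefore $g(Q'z)/g(Qz)$ is non-increasing in $z$, which gives $z'\le z$. Since $s/q=1/z-1$, it follows that $s'/s\ge q'/q\ge y'/y$. This proves (\ref{eq:coupling}), and with it the claim.

It remains to convert volumes into probabilities, by the usual relation between size and credibility \cite{shang}. The unnormalised masses of $\{\cM\le R\}$ and $\{\cM>R\}$ are
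\begin{align*}
I[v]&=e^{-R^2/2}v(R)+\int_m^R\md t\,te^{-t^2/2}v(t),\\
J[v]&=\int_R^\infty\md t\,te^{-t^2/2}\,[v(t)-v(R)].
\end{align*}
Let $C=v(R)/v_0(R)$. We have $v\ge Cv_0$ below $R$ and $v\le Cv_0$ above $R$; in particular $C>0$, as $v$ is non-decreasing and not identically zero. Hence $I[v]\ge CI[v_0]$ and $J[v]\le CJ[v_0]$, so that
$$\frac{J[v]}{I[v]+J[v]}\le\frac{J[v_0]}{I[v_0]+J[v_0]}.$$
Up to a constant, $v_0(R)$ is the measure of $\{(m+y)^2+|\xi|^2\le R^2\}$ under $y^{a-1}\md y\md\xi$ on $(0,\infty)\times\R^b$. The right-hand side therefore equals $S_{a,b}(m,R)$.
\qed

\subsection{Quantum Sets}

Let $\cP$ be a quantum set, with $a$ and $b$ as in Theorem \ref{th:main}, and assume $m>0$ and $b\ge1$. For a unit vector $\psi\in\mathbb C^n$, define
$$\cX_\psi:=\{x\psi^*+\psi x^*:x\in\mathbb C^n,\ \psi^*x=0\}.$$
This is a real space of dimension $2(n-1)$. Both $\cX_\psi$ and $\cL_0$ lie in the space of traceless Hermitian matrices, so
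\be
\dim(\cX_\psi\cap\cL_0)\ge2(n-1)+\nu-(n^2-1)=b. \label{eq:dim}
\ee

\begin{lemma}\label{le:perp}
If $\psi$ is an eigenvector of $\hat\rho$ with eigenvalue $p>0$, then $\cX_\psi\cap\cL_0$ is orthogonal to $e$.
\end{lemma}

\noindent\textit{Proof.}
Let $\Delta=x\psi^*+\psi x^*\in\cL_0$. For real $t$,
$$\hat\rho+t\Delta\ge p\psi\psi^*+t\Delta\ge-(t^2/p)\,xx^*.$$
For a large enough constant $C$, the matrix $(\hat\rho+t\Delta+Ct^2\rho_0)/(1+Ct^2)$ therefore lies in $\cP$ for all $t$. Its $y$ coordinate is $t\langle e,\Delta\rangle+O(t^2)$. As this is non-negative for both signs of $t$, we must have $\langle e,\Delta\rangle=0$.
\qed

To avoid integrals over the boundary of $\cP$, we smooth the problem. For $k>0$, let $w_k=(\det\rho)^k$ if $\rho>0$, and $w_k=0$ otherwise. Let $\eta\ge0$ be a non-increasing $C^1$ function on $[0,\infty)$ with compact support. Define
\begin{align*}
G(y,s)&=\int\md u\,w_k\,\eta,\\
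A(y,s)&=\int\md u\,w_k\,(-\eta')\,\|u\|^2/s,\\
B(y,s)&=k\int\md u\,w_k\,\eta\,\big(\trace[\hat\rho\rho^{-1}]-1\big).
\end{align*}
Here $\eta$ and $\eta'$ are evaluated at $\|u\|^2/s$, and the integrals run over those $u$ for which $\rho>0$. All three quantities are non-negative, the last one because $\rho^{-1}$ is at least the identity. We allow $B=\infty$.

\begin{lemma}\label{le:slice}
For all $y,s>0$, we have $A+B\ge bG/2$.
\end{lemma}

\noindent\textit{Proof.}
Let $\psi$ be a unit eigenvector of $\hat\rho$ with non-zero eigenvalue. By (\ref{eq:dim}) we can choose a $b$-dimensional subspace $\cX$ of $\cX_\psi\cap\cL_0$, and by Lemma \ref{le:perp} it is orthogonal to $e$. Write $u=u_0+\xi$, with $\xi\in\cX$ and $u_0\perp\cX$, and fix $y$ and $u_0$. With respect to $\psi$ and its orthogonal complement in $\mathbb C^n$,
$$\rho=\begin{pmatrix}p_0&(x_0+x)^*\\x_0+x&Y\end{pmatrix}.$$
Only $x$ depends on $\xi$, and the map $\xi\mapsto x$ is real-linear and injective.

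If $w_k$ vanishes for all $\xi$, this slice contributes nothing. Otherwise $Y>0$, and $\omega(\xi)=x^*Y^{-1}x$ is a positive definite quadratic form on $\cX$. Completing the square, we find $c\in\cX$ and $\tau$, with $0<\tau\le p_0\le1$, such that
$$p_0-(x_0+x)^*Y^{-1}(x_0+x)=\tau-\omega(\xi-c).$$
The left-hand side is a Schur complement. Hence, on the slice, $w_k=W(\xi-c)$ with
$$W=(\det Y)^k\max(\tau-\omega,0)^k,$$
and wherever $\rho>0$,
\be
\frac{\omega}{\tau-\omega}\le\frac1{\tau-\omega}-1=\psi^*\rho^{-1}\psi-1. \label{eq:schur}
\ee
Here and below, $\omega$ and $W$ are evaluated at $\xi-c$.

Put $\Gamma(\xi)=\eta((\|u_0\|^2+\|\xi\|^2)/s)$. Both $W$ and $\Gamma$ are even functions of their arguments, with convex superlevel sets. By Anderson's theorem, $\int\md\zeta\,W(\zeta)\Gamma(\zeta+tc)$ is non-increasing in $t\ge0$. Its derivative at $t=1$ gives
\be
\int\md\xi\,W\,\langle c,\nabla\Gamma\rangle\le0. \label{eq:and}
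\ee

Since $k>0$, the function $W$ is continuous, of compact support, and has an integrable gradient. The divergence of the vector field $(\xi-c)W\Gamma$ therefore integrates to zero over $\cX$:
\begin{align*}
b\int W\Gamma={}&2k\int W\Gamma\,\frac{\omega}{\tau-\omega}\\
&-\int W\langle\xi,\nabla\Gamma\rangle+\int W\langle c,\nabla\Gamma\rangle.
\end{align*}
We bound the first term by (\ref{eq:schur}), the third by (\ref{eq:and}), and the second by
$$-\langle\xi,\nabla\Gamma\rangle=2(-\eta')\|\xi\|^2/s\le2(-\eta')\|u\|^2/s.$$
Integrating over $u_0$ yields
$$bG\le2k\int\md u\,w_k\,\eta\,(\psi^*\rho^{-1}\psi-1)+2A.$$
Finally, we average this over the eigenvectors in a spectral decomposition of $\hat\rho$, weighted by the eigenvalues. This turns $\psi^*\rho^{-1}\psi$ into $\trace[\hat\rho\rho^{-1}]$, and gives $bG\le2B+2A$.
\qed

\begin{lemma}\label{le:type}
The weight $w_k$ is of type $(a+k(n-1),b)$, and the indicator function of $\{\rho>0\}$ is of type $(a,b)$.
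\end{lemma}

\noindent\textit{Proof.}
Fix $y$, $s$ and $\theta\in[1,2]$, and let $\rho_\lambda=\hat\rho+\lambda(ye+u)$. Rescaling the integration variable gives
\begin{align*}
H(\lambda)&:=\lambda^{1-\nu}G(\lambda y,\lambda^\theta s)\\
&=\int\md u\,w_k(\rho_\lambda)\,\eta(\lambda^{2-\theta}\|u\|^2/s).
\end{align*}
For each $u$, the set of $\lambda$ with $\rho_\lambda>0$ is an open interval, possibly empty. On it $w_k(\rho_\lambda)$ is a positive power of a polynomial that vanishes at the endpoints. Thus $w_k(\rho_\lambda)$ is absolutely continuous in $\lambda$, and on that interval
$$\lambda\,\partial_\lambda\log\det\rho_\lambda=(n-1)-\big(\trace[\hat\rho\rho_\lambda^{-1}]-1\big).$$
It follows that $H$ is locally absolutely continuous on $(0,\infty)$ and that, almost everywhere,
$$\lambda H'(\lambda)=\lambda^{1-\nu}\big[k(n-1)G-B-(2-\theta)A\big],$$
with $G$, $A$ and $B$ evaluated at $(\lambda y,\lambda^\theta s)$. The integrations over $\lambda$ and $u$ may be interchanged here because the integrand of $B$ has a fixed sign, while the other terms are bounded and of bounded support.

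Now $0\le2-\theta\le1$ and $B\ge0$, so by Lemma \ref{le:slice}
$$B+(2-\theta)A\ge(2-\theta)(A+B)\ge(2-\theta)\,bG/2.$$
Hence $\lambda H'\le[k(n-1)-b+\theta b/2]H$. Integrating from 1 to $\lambda\ge1$ and using $\nu-b=a$, we obtain
$$G(\lambda y,\lambda^\theta s)\le\lambda^{a+k(n-1)-1+\theta b/2}\,G(y,s).$$
Letting $\eta$ decrease to the indicator function of $[0,1]$ gives the first statement. Letting $k\to0$ gives the second. Both limits are covered by dominated convergence.
\qed

\subsection{End of the Proof}

Let $m>0$. For a quantum set with $b\ge1$, the singular matrices form a null set in $\cL$, and the theorem follows from Lemmas \ref{le:type} and \ref{le:comp}.

For an arbitrary physical set, let $w$ be its indicator function. As $\cP-\hat\rho$ is convex and contains the origin,
\be
F(\lambda y,\lambda^\theta s)\le F(\lambda y,\lambda^2s)\le\lambda^{\nu-1}F(y,s). \label{eq:dil}
\ee
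Thus $w$ is of type $(\nu,0)$ and Lemma \ref{le:comp} applies. This includes quantum sets with $b=0$. (For the weight $w_k$ on such a set, the proof of Lemma \ref{le:type} goes through unchanged, Lemma \ref{le:slice} being trivial.)

If $m=0$, then $\mu\in\cP$. By convexity, the volume $v(R)$ of $\{\rho\in\cP:\cM\le R\}$ is such that $v(R)/R^\nu$ is non-increasing. Since $v_0(R)$ is now proportional to $R^\nu$, the last paragraph of the proof of Lemma \ref{le:comp} again gives (\ref{eq:main}).
\qed

\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

\begin{lemma}\label{le:corner}
Suppose that the tangent cone of $\cP$ at $\hat\rho$ has a lineality space of dimension $b<\nu$, and let $a=\nu-b$. For every $m\ge0$ there is a sequence of pairs $(\mu,\Sigma)$, each with MaxLik solution $\hat\rho$ and $\cM_{ML}=m$, along which $\cM^2$ converges in distribution to the variable $Z$ of (\ref{eq:Z}).
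\end{lemma}

\noindent\textit{Proof.}
The tangent cone $\cT$ is the direct sum of its lineality space and a closed pointed cone of dimension $a$, and the latter has a compact base. We can therefore choose linear coordinates $(y,z,\xi)\in\R\times\R^{a-1}\times\R^b$ for $\rho-\hat\rho$ such that
$$\cT=\{(y,yz',\xi):y\ge0,\ z'\in\mathcal B,\ \xi\in\R^b\},$$
with $\mathcal B$ a convex body (a point if $a=1$). For $\beta,\delta>0$, choose $\mu$ and $\Sigma$ such that
$$\cM^2=\big[(m\beta+y)^2+\delta^2|z|^2+|\xi|^2\big]/\beta^2.$$
As $y\ge0$ on $\cP$, the minimum over $\cP$ is $m^2$, attained at $\hat\rho$.

Divide all coordinates by $\beta$ and let $\beta\to0$. The sets $(\cP-\hat\rho)/\beta$ increase to $\cT$, up to a null set. So $\cM^2$ converges in distribution to
$$N=(m+y)^2+\delta^2y^2|z'|^2+|\xi|^2,$$
where $(y,z',\xi)$ has PDF proportional to $y^{a-1}e^{-N/2}$ on $(0,\infty)\times\mathcal B\times\R^b$. As $\delta\to0$, $N$ converges in distribution to $Z$, by dominated convergence. A diagonal sequence completes the proof.
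\qed

The distribution function of $Z$ is continuous and strictly increasing on $[m^2,\infty)$, so the quantiles converge too. In view of Theorem \ref{th:main}, it remains to find in each case a point with the right lineality dimension.

For a quantum set, with $Y(\Delta)$ the compression of $\Delta$ to the kernel of $\hat\rho$,
\be
\cT=\{\Delta\in\cL_0:Y(\Delta)\ge0\}. \label{eq:cone}
\ee
Indeed, the condition is clearly necessary. If $Y(\Delta)>0$, a Schur complement shows that $\hat\rho+t\Delta\ge0$ for small $t>0$, and adding a small multiple of $\rho_0-\hat\rho$ to $\Delta$ turns $Y(\Delta)\ge0$ into $Y(\Delta)>0$. The lineality space is therefore $\{\Delta\in\cL_0:Y(\Delta)=0\}$.

\textit{States.} At a state of rank $r<n$, the lineality space has dimension $\nu-(n-r)^2$. A pure state gives $a=(n-1)^2$.

\textit{Channels.} Take the channel defined by a $d_2\times d_1$ isometry $V$. Its Choi matrix is $\psi\psi^*$, with $\psi$ the normalised vectorisation of $V$. A traceless $\Delta$ with $Y(\Delta)=0$ has the form $x\psi^*+\psi x^*$ with $\psi^*x=0$. If $x$ is the vectorisation of a matrix $U$, this condition and $\Delta\in\cL_0$ read
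$$\trace V^*U=0,\qquad V^*U+U^*V=0.$$
Since $V^*U$ ranges over all $d_1\times d_1$ matrices, these are $d_1^2+1$ independent real conditions. The dimension is thus $2n-d_1^2-1=\nu-(n-1)^2$.

\textit{POVMs.} Take the POVM whose first element is the identity. A tangent vector has positive semi-definite components in all other positions, and these determine its first component. The cone contains no line, so $b=0$.
\qed

\section{Proofs of the Corollaries}\label{app:cor}

\subsection{Corollary \ref{co:chi}}

Write $Z-m^2=q+\chi^2_b$, with $q=T(2m+T)$. With $y=\sqrt{m^2+q}-m$, the PDF of $q$ is proportional to
$$q^{a-1}e^{-q/2}\,(2m+y)^{1-a}(m+y)^{-1}.$$
The first two factors form the $\chi^2_{2a}$ PDF, up to a constant, and the rest decreases with $q$. By the likelihood ratio ordering, $Z-m^2$ is stochastically smaller than $\chi^2_{2a+b}=\chi^2_{\nu+a}$. This gives (\ref{eq:chi}).

For $m>0$ the decreasing factor is proportional to $(1+y/2m)^{1-a}(1+y/m)^{-1}$. This is at most 1, and tends to 1 as $m\to\infty$ for every $q$. Hence $R_{a,b}(m)^2-m^2\to\gamma_{\nu+a}$, and optimality follows from Theorem \ref{th:sharp}.
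\qed

\subsection{Corollary \ref{co:gold}}

We use Theorem \ref{th:main} with $a=\nu$ and $b=0$. Put $t=\gamma_\nu\ge\nu+1$ and let $y_t>0$ solve $y_t(m+y_t)=t$. The right-hand side of (\ref{eq:quad}) is $m+y_t$, so we have to show that $\Pr(T>y_t)\le\alpha$.

With $\kappa=y_t^2\in(0,t]$, the variable $x=T/y_t$ has PDF proportional to
$$f(x)=x^{\nu-1}e^{-tx-\kappa z^2/2},\qquad z:=x-1.$$
The value $\kappa=t$ corresponds to $m=0$, where $\Pr(x>1)=\alpha$. It therefore suffices to show that $\Pr(x>1)$ is non-decreasing in $\kappa$ at fixed $t$. If $E_+$ and $E_-$ denote expectations conditional on $x>1$ and $x<1$, then
$$\partial_\kappa\log\frac{\Pr(x>1)}{\Pr(x<1)}=\frac{E_-z^2-E_+z^2}{2}.$$
The function $xzf$ vanishes at $x=0$, $1$ and $\infty$, and
$$(xzf)'=\big[1-(t-\nu-1)z-(t+\kappa x)z^2\big]f.$$
Integrating on either side of $x=1$ gives
$$E_\pm[(t+\kappa x)z^2]=1-(t-\nu-1)E_\pm z.$$
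As $t\ge\nu+1$, this implies $(t+\kappa)E_+z^2\le1\le(t+\kappa)E_-z^2$. That proves (\ref{eq:quad}), and (\ref{eq:gold}) follows.

For optimality, take states with $n\to\infty$, $a=(n-1)^2$ and $m=\sqrt{\gamma_\nu}$. Then $a/\nu\to1$ and $m/\sqrt\nu\to1$. The PDF of $T$ has the form $e^{-U}$ with $U''\ge1$, and its mode $y_0$ obeys $y_0(m+y_0)=a-1$. Integration by parts gives
$$E(T-y_0)^2\le E[(T-y_0)U'(T)]=1.$$
By Chebyshev's inequality, $R_{a,b}(m)\ge m+y_0-O(1)$. Since $(m+y_0)/m\to(1+\sqrt5)/2$, Theorem \ref{th:sharp} finishes the proof.
\qed

\section{Proof of Theorem \ref{th:rank}}\label{app:rank}

We use the coordinates of Appendix \ref{app:main} and the blocks (\ref{eq:blocks}) of $\Delta=\rho-\hat\rho$. For $t>0$, define
$$\cK_t:=\{\Delta\in\cL_0:X\hat P^{-1}X^*\le tY\}.$$
These sets are convex, contain the origin, and satisfy $\cK_t=t\cK_1$. By (\ref{eq:cone}) they lie in $\cT$, and hence in the half-space $y\ge0$.

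\begin{lemma}\label{le:para}
The indicator function of $\cK_t$ is of type $(a_r,b_r)$.
\end{lemma}

\noindent\textit{Proof.}
For $\theta=2$, (\ref{eq:type}) follows from convexity, as in (\ref{eq:dil}). It is enough to prove it for $\theta=1$ as well, because the general case follows by applying these two with factors $\lambda^{\theta-1}$ and $\lambda^{2-\theta}$, respectively.

Let $\cU=\{\Delta\in\cL_0:Y(\Delta)=0\}$. This space has dimension $b_r$. It is orthogonal to $e$, being a subspace contained in $\cT$. Write $\Delta=\zeta+\xi$, with $\xi\in\cU$ and $\zeta=ye+u_0\perp\cU$, so that $u_0$ ranges over a space of dimension $a_r-1$.

Let $c(\zeta)\in\cU$ have vanishing diagonal blocks and lower off-diagonal block $-X(\zeta)$. The slice of $\cK_t$ at $\zeta$ is $c(\zeta)+\cA(\zeta)$, where
$$\cA(\zeta)=\{\xi\in\cU:X(\xi)\hat P^{-1}X(\xi)^*\le tY(\zeta)\}.$$
This set is convex and symmetric about the origin. Moreover, $c(\lambda\zeta)=\lambda c(\zeta)$ and $\cA(\lambda\zeta)=\sqrt\lambda\,\cA(\zeta)$. Rescaling $u_0$ by $\lambda$ and $\xi$ by $\sqrt\lambda$, we find that $F(\lambda y,\lambda s)/\lambda^{a_r-1+b_r/2}$ is the integral over $u_0$ of the volume of
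$$\big(\sqrt\lambda\,c(\zeta)+\cA(\zeta)\big)\cap\{\xi:\|\xi\|^2\le s-\lambda\|u_0\|^2\}.$$
As $\lambda$ grows, the ball shrinks and the symmetric set moves away from the origin along a ray. By Anderson's theorem the volume does not increase.
\qed

Let $E=\{\Delta:y\ge0,\ \cM\le R_1\}$. From $\cM^2=m^2+2my+\|\Delta\|^2$ we get $\|\Delta\|^2\le R_1^2-m^2$ on $E$, and hence
$$(1-\epsilon)\hat P\le\hat P+P(\Delta)\le(1+\epsilon)\hat P.$$
On $E$, positivity of $\rho$ is thus equivalent to $X(\hat P+P)^{-1}X^*\le Y$, which gives
$$\cK_{1-\epsilon}\cap E\subset(\cP-\hat\rho)\cap E\subset\cK_{1+\epsilon}\cap E.$$

Let $g$ denote the unrestricted Gaussian measure, and put $\vartheta=(1+\epsilon)/(1-\epsilon)$. The map $\Delta\mapsto\Delta/\vartheta$ sends $\cK_{1+\epsilon}\cap E$ into $\cK_{1-\epsilon}\cap E$ and does not increase $\cM$. Therefore
$$g(\cP-\hat\rho)\ge g(\cK_{1-\epsilon}\cap E)\ge\vartheta^{-\nu}g(\cK_{1+\epsilon}\cap E).$$
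If $\Pr_+$ refers to the Gaussian restricted to $\cK_{1+\epsilon}$, it follows that
\begin{align*}
\Pr(R<\cM\le R_1)&\le\vartheta^\nu\,{\Pr}_+(\cM>R\mid\cM\le R_1)\\
&\le\vartheta^\nu\,{\Pr}_+(\cM>R)\\
&\le\vartheta^\nu S_{a_r,b_r}(m,R),
\end{align*}
where the last step uses Lemmas \ref{le:para} and \ref{le:comp}. Adding the bound of Theorem \ref{th:main} on $\Pr(\cM>R_1)$ gives (\ref{eq:rank}).
\qed

\end{document}
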